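# A Hellinger Law for Lipschitz Certification of Residual Networks: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants in the exponent, the worst-case conservatism of the semidefinite Lipschitz certificate LipSDP on residual networks of arbitrary width and depth. Let the activation in layer $\ell$ have slopes in $[p_\ell,q_\ell]\subset[0,1]$. We compare the certificate with the largest Lipschitz constant that the ReLU network with the same weights attains over all biases. Up to a factor $\sqrt2$, the worst-case ratio is $\exp(\Theta(\mathcal H))$, where $\mathcal H$ is the sum of the squared Hellinger distances between the Bernoulli laws with parameters $p_\ell$ and $q_\ell$. Unless $\mathsf P=\mathsf{NP}$, every polynomial-time upper bound on the Lipschitz constant also loses a factor exponential in $\mathcal H$. At depth $L$, a bounded loss is therefore possible exactly up to scale $L^{-1}$ when ReLU branches are scaled down, and exactly up to scale $L^{-1/2}$ when the slopes are contracted about their midpoint.

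## 1 Introduction

A Lipschitz certificate is an efficiently computable upper bound on the sensitivity of a neural network to its input. Such bounds turn classification margins into robustness radii, and they enter the stability analysis of learned controllers. Computing the Lipschitz constant itself is NP-hard [19], so the value of a certificate depends on how much it overestimates.

A standard certificate is LipSDP [7], a semidefinite program that uses only the weights and an interval containing the slopes of the activation. It has been extended to residual architectures and further activations [14], and much work has gone into making it scale [5, 17, 21]. Since it ignores the biases, its natural benchmark is the *formal Lipschitz constant*: the largest Jacobian norm over all activation patterns.

Guarantees against this benchmark are known for one hidden layer. Wang, Prakriya and Jha [20] prove the ratio $\sqrt{\pi/2}$ for scalar outputs, and leave their multilayer programs without a guarantee. The matrix cube theorem of Ben-Tal and Nemirovski [1] gives a second kind of guarantee, in which the relaxation on one interval is compared with the exact problem on a larger interval. Both results treat a Jacobian that is affine in the slopes. In a residual network of depth $L$ the Jacobian has degree $L$, and the natural extension of Grothendieck's inequality already fails for general trilinear forms [15].

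We address the question that contains both kinds of guarantee. How large can LipSDP be for given slope intervals, relative to the formal constant for the same or larger intervals, and can any efficient certificate do better? Small slope intervals are common in very deep networks, whose branches are scaled down [8] or whose activations are made nearly linear [11]. The answer depends on where the intervals lie as well as on their lengths. It is governed by the difficulty of distinguishing coins with biases $p_1,\dots,p_L$ from coins with biases $q_1,\dots,q_L$.

Our upper bound views LipSDP as the gain of the network on Hilbert-valued signals. We expand this gain over paths, as in [6, 18], and represent it as a signed mixture of scalar activation patterns. The mass of the mixture is controlled by a variation norm with respect to a dictionary, in the sense of [10]. Grothendieck's inequality is applied between consecutive neurons of a path; multilinear versions of it for specially structured forms go back to Blei [2]. Summing the resulting estimates over all sets of layers gives the wrong exponent. We obtain the right one by recursive splitting, adapting an idea that Sherstov, Storozhenko and Wu [16] used for Fourier coefficients of decision trees.

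The paper makes three contributions.

**(1) A sharp law for LipSDP.** For arbitrary skip connections and arbitrary layerwise slope intervals, the worst-case ratio $\Gamma$ satisfies
$$
2^{(\mathcal H-1)/2}\le\Gamma\le\sqrt2\,e^{280\mathcal H}.
$$
No width or dimension enters, and the depth enters only through $\mathcal H$.

**(2) Two critical scales.** Multiplying each ReLU branch by $\varepsilon$ gives $\mathcal H\asymp\varepsilon L$. Contracting the slopes by the same factor about their midpoint gives $\mathcal H\asymp\varepsilon^2L$. In the first case the lower bound already holds at width four.

**(3) Optimality among efficient certificates.** Unless $\mathsf P=\mathsf{NP}$, no polynomial-time certificate achieves the ratio $1.4^{\lfloor\mathcal H/8\rfloor}$, for any fixed sequence of intervals with $\mathcal H\ge8$. This includes certificates that use the biases and the exact activation.

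Section 2 defines the networks and certificates. Sections 3 and 4 state the approximation and hardness theorems, which are proved in Sections 5 and 6. The two external results that we use and the deferred proofs are in the appendices.

## 2 Residual Architectures and Lipschitz Certificates

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[L]=\{1,\dots,L\}$.

### 2.1 Residual Architectures

A network of depth $L$ has a finite set $\mathcal N$ of neurons, and each neuron $i$ belongs to a layer $\ell(i)\in[L]$. Its weights are matrices $\theta=(A,B,C,M)$, with $M_{ij}=0$ unless $\ell(j)<\ell(i)$. Given a bias vector $b$, it computes
$$
z=Bx+Mw+b,\qquad w_i=\sigma_{\ell(i)}(z_i),\qquad f(x)=Ax+Cw. \tag{2.1}
$$
The input dimension, output dimension and layer sizes are arbitrary.

This is exactly the class of residual networks
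$$
y_0=V_0x,\qquad y_\ell=y_{\ell-1}+V_\ell\,\sigma_\ell(U_\ell y_{\ell-1}+b_\ell),\qquad f(x)=U_{L+1}y_L. \tag{2.2}
$$
Unrolling (2.2) gives (2.1). Conversely, (2.1) takes the form (2.2) if the stream $y_\ell$ stores the input and reserves one coordinate for each neuron. Plain feedforward networks are a special case.

We assume that all difference quotients of $\sigma_\ell$ lie in $[p_\ell,q_\ell]$, where $0\le p_\ell<q_\ell\le1$. The basic example is
$$
\sigma_\ell(t)=p_\ell t+(q_\ell-p_\ell)t_+ . \tag{2.3}
$$
Set
$$
c_\ell=\frac{p_\ell+q_\ell}2,\qquad r_\ell=\frac{q_\ell-p_\ell}2,\qquad m_\ell=\min\{c_\ell,1-c_\ell\}.
$$
Then $0<r_\ell\le m_\ell\le1/2$. A neuron inherits the parameters of its layer, so that $p_i=p_{\ell(i)}$, and so on.

### 2.2 Formal and Semidefinite Lipschitz Constants

For a slope pattern $d\in\mathbb R^{\mathcal N}$ and $D=\operatorname{diag}(d)$, the formal Jacobian is
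$$
J(d)=A+CD(I-MD)^{-1}B.
$$
The inverse exists because $(MD)^L=0$.

**Definition 2.1 (Certificates).** The formal Lipschitz constant is
$$
\Lambda_{p,q}(\theta)=\max\{\|J(d)\|:p_i\le d_i\le q_i\text{ for all }i\}.
$$
We write $\Lambda(\theta)$ when every interval is $[0,1]$. The LipSDP value $\operatorname{SDP}_{p,q}(\theta)$ is the infimum of all $\gamma\ge0$ for which there are multipliers $\lambda_i\ge0$ such that
$$
|Ax+Cw|^2+\sum_{i\in\mathcal N}\lambda_i(w_i-p_iz_i)(q_iz_i-w_i)\le\gamma^2|x|^2 \tag{2.4}
$$
for all $(x,w)$, where $z=Bx+Mw$.

For feedforward networks this is LipSDP-Neuron [7]. To describe its dual, call a pair of matrices $(X,W)$ with the same number of columns a *vector trajectory* if the rows of $W$ and of $Z=BX+MW$ satisfy
$$
|W_i-c_iZ_i|\le r_i|Z_i|,\qquad i\in\mathcal N. \tag{2.5}
$$

**Proposition 2.2.** For every network:

1. $\operatorname{Lip}(f)\le\Lambda_{p,q}(\theta)\le\operatorname{SDP}_{p,q}(\theta)$.
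2. For the activations (2.3), $\Lambda_{p,q}(\theta)=\max_b\operatorname{Lip}(f)$.
3. $\operatorname{SDP}_{p,q}(\theta)$ is the supremum of $\|AX+CW\|_F$ over vector trajectories with $\|X\|_F\le1$.

These standard facts are proved in Appendix B. By part 2, $\Lambda(\theta)$ is the best bound for the ReLU network that does not depend on its biases.

## 3 Approximation Theory for Semidefinite Certificates

Let $\Gamma(p,q)$ be the smallest constant such that
$$
\operatorname{SDP}_{p,q}(\theta)\le\Gamma(p,q)\,\Lambda(\theta)
$$
for all networks of depth $L$. Define
$$
h_\ell^2=1-\sqrt{p_\ell q_\ell}-\sqrt{(1-p_\ell)(1-q_\ell)},\qquad \mathcal H=\sum_{\ell=1}^Lh_\ell^2 .
$$
Thus $h_\ell\in(0,1]$ is the Hellinger distance between $\operatorname{Ber}(p_\ell)$ and $\operatorname{Ber}(q_\ell)$.

**Theorem 3.1 (Hellinger law).** For every depth $L$ and every sequence of slope intervals,
$$
2^{(\mathcal H-1)/2}\;\le\;\Gamma(p,q)\;\le\;\min\{\sqrt2,\,1+10\sqrt{\mathcal H}\}\;e^{280\mathcal H}.
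$$
Moreover, $\Gamma(p,q)\le2.8^L$.

For an infinite sequence of intervals, the ratio therefore stays bounded as layers are added if and only if $\sum_\ell h_\ell^2<\infty$. At the other extreme, if all intervals equal $[0,1]$, then $\mathcal H=L$ and the ratio lies between $2^{(L-1)/2}$ and $2.8^L$. The lower bound also applies to every variant of LipSDP that restricts the multipliers. We have not optimized the constants, and we do not determine the exact constant in the exponent.

**Corollary 3.2 (Critical scales).** Let $\varepsilon_\ell\in(0,1]$.

1. For the scaled ReLU $\sigma_\ell(t)=\varepsilon_\ell t_+$, put $s=\sum_\ell\varepsilon_\ell$.
2. For the shaped ReLU $\sigma_\ell(t)=(t+\varepsilon_\ell|t|)/2$, put $s=\sum_\ell\varepsilon_\ell^2$.

In each case,
$$
2^{s/4-1/2}\le\Gamma(p,q)\le\sqrt2\,e^{280s}.
$$
If all $\varepsilon_\ell$ equal $\varepsilon(L)$, the ratio is bounded in $L$ exactly when $\varepsilon(L)=O(L^{-1})$ in the first case, and exactly when $\varepsilon(L)=O(L^{-1/2})$ in the second.

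*Proof.* The two cases give $h_\ell^2=1-\sqrt{1-\varepsilon_\ell}$ and $h_\ell^2=1-\sqrt{1-\varepsilon_\ell^2}$. Use $t/2\le1-\sqrt{1-t}\le t$ on $[0,1]$. ∎

The slope intervals have the same length in both cases, so the difference comes entirely from their position. The first case includes stochastic depth [8], where each branch is multiplied at test time by its survival probability. There $s$ is the expected number of active blocks during training.

**Comparison with one-layer guarantees.** For $L=1$, the constants in [1, 20] are better than ours. Those results do not give a guarantee for a deep network by composition, because the formal constant of a composition can be much smaller than the product of the formal constants of its blocks. The benchmark $\Lambda(\theta)$ in Theorem 3.1 accounts for all cancellations between layers.

**Remark on other reference intervals.** The interval $[0,1]$ is only a normalization. Suppose the slope intervals lie inside arbitrary reference intervals $[p'_\ell,q'_\ell]$. The substitution $w_i=p'_iz_i+(q'_i-p'_i)w'_i$ is invertible, preserves the class (2.1), and rescales the multipliers in (2.4). Theorem 3.1 therefore applies with $p_\ell,q_\ell$ read as relative positions in $[p'_\ell,q'_\ell]$. In particular, for any slope intervals, LipSDP is within $2.8^L$ of the formal constant for those same intervals.

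## 4 Hardness of Lipschitz Certification

The lower bound in Theorem 3.1 concerns one relaxation. The next theorem shows that no efficient method avoids the dependence on $\mathcal H$.

**Theorem 4.1 (Hardness for every sequence of intervals).** Fix $L$ and slope intervals with $\mathcal H\ge8$, and use the activations (2.3). Suppose a polynomial-time algorithm takes any scalar-output residual network with rational weights and zero biases, and returns a number $\mathcal C$ with
$$
\operatorname{Lip}(f)\le\mathcal C\le1.4^{\lfloor\mathcal H/8\rfloor}\,\Lambda(\theta).
$$
Then $\mathsf P=\mathsf{NP}$.

The algorithm only has to bound the true Lipschitz constant of the given function, so it may exploit infeasible activation patterns. Together, the two theorems show that LipSDP is worst-case optimal up to universal constants in the exponent. In particular, unless $\mathsf P=\mathsf{NP}$, no polynomial-time certificate improves either critical scale in Corollary 3.2.

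**Comparison with earlier hardness results.** The results in [19, 20] concern estimating a Lipschitz constant, true or formal, for a single slope interval. Here the algorithm may overshoot up to the constant for a much larger interval, and each layer may be arbitrarily close to linear. The proof collects the weak nonlinearities of many layers into one switch by implementing a likelihood-ratio test. This form of amplification is familiar from the coin problem for branching programs [4].

## 5 Proof of Theorem 3.1

We first record an elementary estimate. Dropping the index $\ell$,
$$
2h^2=\frac{4r^2}{(\sqrt p+\sqrt q)^2}+\frac{4r^2}{(\sqrt{1-p}+\sqrt{1-q})^2}.
$$
The denominators lie in $[2c,4c]$ and $[2(1-c),4(1-c)]$, respectively. Hence
$$
\frac{r_\ell^2}{2m_\ell}\le h_\ell^2\le\frac{r_\ell^2}{c_\ell(1-c_\ell)}. \tag{5.1}
$$
Put $\nu_\ell=\sqrt{m_\ell/2}$ and $\eta_\ell=r_\ell/\nu_\ell$. By (5.1) and $r_\ell\le m_\ell\le1/2$,
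$$
\eta_\ell\le\min\{1,2h_\ell\}. \tag{5.2}
$$

**Path expansion.** Let $D_c=\operatorname{diag}(c_i)$ and substitute $w=D_cz+w'$. The linear relations of the network become
$$
z=\widetilde Bx+\widetilde Mw',\qquad Ax+Cw=\widetilde Ax+\widetilde Cw', \tag{5.3}
$$
where
$$
\widetilde B=(I-MD_c)^{-1}B,\quad \widetilde M=(I-MD_c)^{-1}M,\quad \widetilde A=J(c),\quad \widetilde C=C(I+D_c\widetilde M).
$$
We still have $\widetilde M_{ij}=0$ unless $\ell(j)<\ell(i)$.

A *path* is a nonempty sequence $\mathbf i=(i_1,\dots,i_k)$ of neurons in strictly increasing layers. Let $S(\mathbf i)\subset[L]$ be its set of layers. For a family of scalars $(s_i)$, write $s_{\mathbf i}=s_{i_1}\cdots s_{i_k}$. Expanding the finite Neumann series gives
$$
J(c+e)=\widetilde A+\sum_{\mathbf i}e_{\mathbf i}A_{\mathbf i},\qquad
A_{\mathbf i}=\widetilde C_{\cdot,i_k}\widetilde M_{i_ki_{k-1}}\cdots\widetilde M_{i_2i_1}\widetilde B_{i_1,\cdot}. \tag{5.4}
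$$

**A variation norm on paths.** Consider the dictionary
$$
\mathcal D=\Bigl\{\mathbf i\mapsto\varphi(S(\mathbf i))\,s_{\mathbf i}\;:\;s\in[-1,1]^{\mathcal N},\ \sum_{\emptyset\ne S\subset[L]}\varphi(S)^2\le1\Bigr\}.
$$
It is compact and symmetric, and it contains the indicator function of each path. Its convex hull is therefore the closed unit ball of a norm $\|\cdot\|_{\mathbb V}$ on the finite-dimensional space of real functions on paths.

**Lemma 5.1 (Representation by activation patterns).** Every function $F$ on paths satisfies
$$
\Bigl\|\sum_{\mathbf i}F(\mathbf i)\,\nu_{\mathbf i}A_{\mathbf i}\Bigr\|\le\|F\|_{\mathbb V}\,\Lambda(\theta).
$$

*Proof.* By convexity, it suffices to treat $F\in\mathcal D$, given by $(\varphi,s)$. Let $\tau_1,\dots,\tau_L$ be independent, with
$$
\mathbb P(\tau_\ell=1)=\mathbb P(\tau_\ell=-1)=m_\ell,\qquad \mathbb P(\tau_\ell=0)=1-2m_\ell.
$$
The variables $\xi_\ell=\tau_\ell/\sqrt{2m_\ell}$ have mean zero and variance one. For a neuron $i$ in layer $\ell$, set
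$$
d_i=\begin{cases}(1+s_i\tau_\ell)/2,&\tau_\ell\ne0,\\ \mathbf 1_{\{c_\ell>1/2\}},&\tau_\ell=0,\end{cases}
\qquad e_i=d_i-c_\ell .
$$
Then $d_i\in[0,1]$, $\mathbb Ee_i=0$, and $\mathbb E[e_i\xi_\ell]=s_i\nu_\ell$.

Write $\xi_S=\prod_{\ell\in S}\xi_\ell$. A path visits each layer at most once, so independence gives
$$
\mathbb E[\xi_Se_{\mathbf i}]=\mathbf 1_{\{S=S(\mathbf i)\}}\,s_{\mathbf i}\nu_{\mathbf i}.
$$
The $\xi_S$ are orthonormal, so $\Xi=\sum_{S\neq\emptyset}\varphi(S)\xi_S$ satisfies $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le1$. By (5.4), the matrix in the statement equals $\mathbb E[\Xi\,J(d)]$. Its norm is at most $\mathbb E|\Xi|\,\Lambda(\theta)\le\Lambda(\theta)$. ∎

We next describe the path functions produced by vector trajectories. Fix vectors $\alpha_i,\beta_i$, $i\in\mathcal N$, in a Euclidean unit ball of any dimension, and put
$$
\kappa(\mathbf i)=\prod_{j=1}^{k-1}\langle\beta_{i_j},\alpha_{i_{j+1}}\rangle .
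$$
For $E\subset[L]$ and $a,a'\in[-1,1]^{\mathcal N}$, define
$$
F_E^{a,a'}(\mathbf i)=\mathbf 1_{\{S(\mathbf i)\subset E\}}\,\eta_{\mathbf i}\,a_{i_1}\,\kappa(\mathbf i)\,a'_{i_k},\qquad
\Phi(E)=K\sup_{a,a'}\|F_E^{a,a'}\|_{\mathbb V},
$$
where $K=1.8$.

**Proposition 5.2 (Dimension-free variation bound).** For every choice of the vectors $\alpha_i,\beta_i$,
$$
1+\Phi([L])\le\min\{\sqrt2,\,1+10\sqrt{\mathcal H}\}\,e^{280\mathcal H}
\qquad\text{and}\qquad 1+\Phi([L])\le2.8^L.
$$

This estimate does not involve the weights. It is proved in Appendix C.

**Upper bound.** Let $(X,W)$ be a vector trajectory with $\|X\|_F\le1$. Choose $Y$ with $\|Y\|_F\le1$ and $\langle Y,AX+CW\rangle=\|AX+CW\|_F$. Put $W'_i=W_i-c_iZ_i$. If $Z_i\ne0$, set
$$
\alpha_i=\frac{Z_i}{|Z_i|},\qquad \beta_i=\frac{W'_i}{r_i|Z_i|},
$$
and otherwise set $\alpha_i=\beta_i=0$. We regard these as column vectors. By (2.5) they lie in the unit ball, and $W'_i=r_it_i\beta_i$ with $t_i=\langle\alpha_i,Z_i\rangle$. Applying (5.3) to each column of the trajectory gives
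$$
t_i=\widetilde B_{i,\cdot}X\alpha_i+\sum_j\widetilde M_{ij}\,r_j\,\langle\beta_j,\alpha_i\rangle\,t_j .
$$
Solving this triangular system and inserting the result into the output, we obtain
$$
\|AX+CW\|_F=\langle Y,\widetilde AX\rangle+\sum_{\mathbf i}r_{\mathbf i}\,\kappa(\mathbf i)\,(Y\beta_{i_k})^{\top}A_{\mathbf i}\,(X\alpha_{i_1}). \tag{5.5}
$$
The first term is at most $\|J(c)\|\le\Lambda(\theta)$.

For the sum, let $g,g'$ be independent standard Gaussian vectors, and put
$$
a_i=|\alpha_i|\operatorname{sign}\langle g,\alpha_i\rangle,\qquad a'_i=|\beta_i|\operatorname{sign}\langle g',\beta_i\rangle.
$$
Then $\alpha_i=\sqrt{\pi/2}\,\mathbb E[a_ig]$ and $\beta_i=\sqrt{\pi/2}\,\mathbb E[a'_ig']$. Since $r_{\mathbf i}=\eta_{\mathbf i}\nu_{\mathbf i}$, the sum in (5.5) equals
$$
\frac\pi2\,\mathbb E\Bigl[(Yg')^\top\Bigl(\sum_{\mathbf i}F_{[L]}^{a,a'}(\mathbf i)\,\nu_{\mathbf i}A_{\mathbf i}\Bigr)Xg\Bigr].
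$$
We have $\mathbb E|Xg|\le1$, $\mathbb E|Yg'|\le1$ and $\pi/2\le K$. By Lemma 5.1, this expression is at most $\Phi([L])\Lambda(\theta)$. Proposition 2.2(3) now gives
$$
\operatorname{SDP}_{p,q}(\theta)\le\bigl(1+\Phi([L])\bigr)\Lambda(\theta),
$$
and Proposition 5.2 yields both upper bounds.

**Lower bound.** We use blocks whose Jacobians are stochastic matrices. Such families need not have a common quadratic Lyapunov function [13]. The growth under complex slopes below is of the same kind as in Mermin's inequality [12].

Let $R$ be the cyclic shift $R\mathbf e_j=\mathbf e_{j+1}$ on $\mathbb R^{\mathbb Z/n\mathbb Z}$, and let $k_1,\dots,k_L$ be integers. In (2.2), take a scalar input, a two-dimensional output, and
$$
V_0=\mathbf e_0,\qquad U_\ell=I,\qquad V_\ell=R^{k_\ell}-I,\qquad
U_{L+1}\mathbf e_j=\Bigl(\cos\frac{2\pi j}n,\ \sin\frac{2\pi j}n\Bigr).
$$
For slopes in $[0,1]$, column $j$ of the block Jacobian $I+V_\ell D$ is the probability vector $(1-d_j)\mathbf e_j+d_j\mathbf e_{j+k_\ell}$. Thus $J(d)$ is a convex combination of unit vectors. Since $J(0)$ is a unit vector, $\Lambda(\theta)=1$.

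Identify rows of length two with complex numbers. Take input $X=1$, and let each neuron in layer $\ell$ multiply its preactivation by a number $\zeta_\ell\in\mathbb C$ with $|\zeta_\ell-c_\ell|\le r_\ell$. This defines a vector trajectory. Let $\omega=e^{2\pi\mathrm i/n}$ and $\chi(y)=\sum_j\omega^jy_j$. Since $\chi(Ry)=\omega\chi(y)$, the output $(o_1,o_2)\in\mathbb C^2$ satisfies
$$
o_1+\mathrm io_2=\chi(y_L)=\prod_{\ell=1}^L\bigl(1+(\omega^{k_\ell}-1)\zeta_\ell\bigr).
$$
Put $v_\ell=c_\ell(1-c_\ell)$ and $t_\ell=|\omega^{k_\ell}-1|$, so that $|1+(\omega^{k_\ell}-1)c_\ell|^2=1-v_\ell t_\ell^2$. Choose each $\zeta_\ell$ to maximize the modulus of its factor. Using $|o_1+\mathrm io_2|\le\sqrt2\,|(o_1,o_2)|$, we get
$$
\operatorname{SDP}_{p,q}(\theta)\ge\frac1{\sqrt2}\prod_{\ell=1}^L\Bigl(\sqrt{1-v_\ell t_\ell^2}+r_\ell t_\ell\Bigr). \tag{5.6}
$$
The $\ell$th factor equals $(1+r_\ell^2/v_\ell)^{1/2}$ at
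$$
t_\ell^*=\frac{r_\ell}{v_\ell}\Bigl(1+\frac{r_\ell^2}{v_\ell}\Bigr)^{-1/2}.
$$
Since $r_\ell\le m_\ell\le2v_\ell$, we have $t_\ell^*\in[0,2]$. As $n\to\infty$, we can therefore choose the $k_\ell$ so that $t_\ell\to t_\ell^*$ for every $\ell$. By (5.1) and the inequality $1+t\ge2^t$ on $[0,1]$,
$$
\Gamma(p,q)\ge\frac1{\sqrt2}\prod_{\ell=1}^L(1+h_\ell^2)^{1/2}\ge2^{(\mathcal H-1)/2}.
$$
The theorem is proved. ∎

For the scaled ReLU, width four suffices for exponential growth. With $n=4$, $k_\ell=1$ and $c_\ell=r_\ell=\varepsilon_\ell/2$, the $\ell$th factor in (5.6) is at least $1-\varepsilon_\ell/2+\varepsilon_\ell/\sqrt2\ge1+\varepsilon_\ell/5$.

## 6 Proof of Theorem 4.1

Let $G$ be a nonzero rational positive semidefinite $n\times n$ matrix, scaled so that $\operatorname{tr}G=1$. By Cauchy–Schwarz and convexity,
$$
\operatorname{OPT}:=\max_{s\in\{-1,1\}^n}s^\top Gs=\max_{s,s'\in[-1,1]^n}|s'^\top Gs|.
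$$
Averaging over signs gives $\operatorname{OPT}\ge1$. We will use the assumed algorithm to approximate $\operatorname{OPT}$ within a factor smaller than $\pi/2$.

Put $k=\lfloor\mathcal H/8\rfloor$. Since $h_\ell^2\le1$, a greedy scan gives consecutive disjoint sets of layers $E_1,\dots,E_{2k}$ with
$$
3\le\sum_{\ell\in E_j}h_\ell^2<4 .
$$
Any remaining layers are left unused.

**A test for each set of layers.** Fix $E=E_j$. On $\{0,1\}^E$, let
$$
\mathsf P=\bigotimes_{\ell\in E}\operatorname{Ber}(p_\ell),\qquad
\mathsf Q=\bigotimes_{\ell\in E}\operatorname{Ber}(q_\ell),\qquad
T=\{\omega:\mathsf Q(\omega)>\mathsf P(\omega)\}.
$$
Using $\min\{a,b\}\le\sqrt{ab}$,
$$
\Delta_E:=\mathsf Q(T)-\mathsf P(T)=1-\sum_\omega\min\{\mathsf P(\omega),\mathsf Q(\omega)\}
\ge1-\prod_{\ell\in E}(1-h_\ell^2)\ge1-e^{-3}>0.95 .
$$
The set $T$ depends only on the fixed slope intervals.

**A switch.** Let $y$ be a scalar signal, that is, a linear form in the input and in the outputs of neurons preceding $E$. Define signals indexed by binary words, starting from $y_\emptyset=y$. For each word $\omega$ of length $t<|E|$, place a neuron with preactivation $y_\omega$ in the $(t+1)$st layer of $E$. Denote its output by $w_\omega$, and set
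$$
y_{\omega1}=w_\omega,\qquad y_{\omega0}=y_\omega-w_\omega .
$$
The output of this tree is $\sum_{\omega\in T}y_\omega$.

Under a slope pattern $w_\omega=d_\omega y_\omega$ with $d_\omega\in[0,1]$, consider the random descent that moves from $\omega$ to $\omega1$ with probability $d_\omega$, and otherwise to $\omega0$. The tree multiplies $y$ by the probability that this descent ends in $T$. Its gain thus always lies in $[0,1]$. The gain is $\mathsf P(T)$ when all slopes equal $p_\ell$, and $\mathsf Q(T)$ when all equal $q_\ell$.

A *switch* is the difference of two copies of this tree, fed by the same signal. Its gain lies in $[-1,1]$ for all slopes in $[0,1]$. Both gains $\pm\Delta_E$ are attained with slopes in the intervals $[p_\ell,q_\ell]$.

**The network.** Stage $j$ sends a scalar signal through $n$ parallel switches on $E_{2j-1}$ and multiplies the resulting vector by $G$. It then sends each coordinate through its own switch on $E_{2j}$ and sums the results. Its gain is $s'^\top Gs$, where $s$ and $s'$ list the gains of the switches.

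Let $\theta$ be the series connection of the $k$ stages. Distinct switches have disjoint sets of neurons, so their gains can be chosen separately. Hence
$$
\Lambda(\theta)\le\operatorname{OPT}^k,\qquad \Lambda_{p,q}(\theta)\ge(0.95^2\operatorname{OPT})^k. \tag{6.1}
$$
Since $L$ is fixed, this network has $O(n)$ neurons, and its rational weights are computable in polynomial time.

**Removing the biases.** Add an input $x'\in\mathbb R^{\mathcal N}$ and use the preactivations $z=Bx+Mw+\mu x'$. Choose a rational $\mu>0$ of polynomial bit length with
$$
\mu\,\|C\|\sum_{j=0}^{L-1}\|M\|^j\le0.01 .
$$
This gives a network $\theta'$ with zero biases, computing a function $f'$. Fixing $x'=b/\mu$ recovers the original network with any desired bias $b$. By Proposition 2.2(2),
$$
\operatorname{Lip}(f')\ge\Lambda_{p,q}(\theta).
$$
The new block of the formal Jacobian is $\mu CD(I-MD)^{-1}$, which has norm at most $0.01$. Hence $\Lambda(\theta')\le1.01\operatorname{OPT}^k$.

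Run the assumed algorithm on $\theta'$. By (6.1), its output satisfies
$$
\operatorname{OPT}\le\frac{\mathcal C^{1/k}}{0.95^2}\le\frac{1.4\cdot1.01}{0.95^2}\operatorname{OPT}<1.567\operatorname{OPT}.
$$
Since $1.567<\pi/2$, Theorem A.2 gives $\mathsf P=\mathsf{NP}$. ∎

## Appendix A. Auxiliary Results

**Grothendieck's inequality.** Krivine's bound [9] states that, for every real matrix $(G_{ij})$ and all vectors $\beta_i,\alpha_j$ in the unit ball of a real Hilbert space,
$$
\sum_{i,j}G_{ij}\langle\beta_i,\alpha_j\rangle\le\frac{\pi}{2\log(1+\sqrt2)}\,\max_{\epsilon_i,\epsilon'_j\in\{-1,1\}}\sum_{i,j}G_{ij}\epsilon_i\epsilon'_j .
$$
The constant is smaller than $K=1.8$.

**Lemma A.1.** For finite families of such vectors, there are random sign vectors $\epsilon,\epsilon'$ with $\langle\beta_i,\alpha_j\rangle=K\,\mathbb E[\epsilon_i\epsilon'_j]$ for all $i,j$.

*Proof.* Otherwise a hyperplane would strictly separate the matrix $(\langle\beta_i,\alpha_j\rangle/K)$ from the convex hull of the matrices $(\epsilon_i\epsilon'_j)$. This contradicts the inequality above. ∎

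**The little Grothendieck problem.**

**Theorem A.2 (Briët, Regev and Saket [3]).** For every constant $1\le\gamma<\pi/2$, it is NP-hard to approximate $\max_{s\in\{-1,1\}^n}s^\top Gs$ within a factor $\gamma$ for positive semidefinite matrices $G$.

## Appendix B. Proof of Proposition 2.2

**Proof of (1).** The increments between two inputs satisfy $\Delta w_i=d_i\Delta z_i$ for some $d_i\in[p_i,q_i]$. Thus $\Delta f=J(d)\Delta x$, which gives the first inequality. If $w=Dz$ for such a pattern, every term of the sum in (2.4) is nonnegative. This gives the second.

**Proof of (2).** Each neuron occurs at most once in each term of the Neumann series for $J(d)$. Hence $\|J(d)\|$ is convex in each coordinate, and it attains its maximum at a pattern with $d_i\in\{p_i,q_i\}$ for all $i$. Put $z_i^*=1$ if $d_i=q_i$, and $z_i^*=-1$ otherwise. Let $w_i^*=\sigma_{\ell(i)}(z_i^*)$ and $b=z^*-Mw^*$. The preactivation at $x=0$ is then $z^*$, so $f$ has Jacobian $J(d)$ near $0$.

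**Proof of (3).** Denote the supremum by $\gamma_*$, and consider the quadratic forms
$$
Q_i(x,w)=(w_i-p_iz_i)(q_iz_i-w_i)=r_i^2z_i^2-(w_i-c_iz_i)^2 .
$$
Summing (2.4) over the columns of a vector trajectory gives $\gamma_*\le\operatorname{SDP}_{p,q}(\theta)$.

For the converse, let $\gamma>\gamma_*$ and $Q_0(x,w)=|Ax+Cw|^2-\gamma^2|x|^2$. Identify each form with its symmetric matrix. Any positive semidefinite matrix $\Sigma$ of trace one is the Gram matrix of the rows of a pair $(X,W)$. If $\langle Q_i,\Sigma\rangle\ge0$ for all $i\in\mathcal N$, this pair is a vector trajectory. In that case $X\ne0$, since otherwise (2.5) would force $W=0$ layer by layer. It follows that $\langle Q_0,\Sigma\rangle<0$.

By compactness,
$$
\max_\Sigma\ \min_{i\in\{0\}\cup\mathcal N}\langle Q_i,\Sigma\rangle<0 .
$$
The minimax theorem gives coefficients $\mu_i\ge0$ for which $\sum_i\mu_iQ_i$ is negative definite. After a small perturbation, $\mu_0>0$. Then $\lambda_i=\mu_i/\mu_0$ satisfies (2.4). ∎

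## Appendix C. Proof of Proposition 5.2

**Step 1: two rules for the variation norm.** Let every layer of $E$ precede every layer of $E'$. Let $F$ be supported on paths within $E$, and $F'$ on paths within $E'$. Define $F*F'$ to equal $F(\mathbf i)F'(\mathbf j)$ on the concatenation of a path $\mathbf i$ within $E$ and a path $\mathbf j$ within $E'$, and to vanish elsewhere. We claim that
$$
\|F+F'\|_{\mathbb V}^2\le\|F\|_{\mathbb V}^2+\|F'\|_{\mathbb V}^2,\qquad
\|F*F'\|_{\mathbb V}\le\|F\|_{\mathbb V}\|F'\|_{\mathbb V}. \tag{C.1}
$$

By the definition of the norm, $F(\mathbf i)=\mathbb E[\varphi(S(\mathbf i))s_{\mathbf i}]$ for a random pair with $s\in[-1,1]^{\mathcal N}$ and $|\varphi|\le\|F\|_{\mathbb V}$. We may set $\varphi(S)=0$ for $S\not\subset E$. Represent $F'$ in the same way by an independent pair $(\varphi',s')$. Let $s''$ agree with $s$ on the layers in $E$, and with $s'$ elsewhere.

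Then $F+F'$ is represented by $(\varphi+\varphi',s'')$. No nonempty set lies in both $E$ and $E'$, so $|\varphi+\varphi'|^2=|\varphi|^2+|\varphi'|^2$. Similarly, $F*F'$ is represented by $(\varphi'',s'')$, where $\varphi''(S\cup S')=\varphi(S)\varphi'(S')$ for nonempty $S\subset E$ and $S'\subset E'$, and $\varphi''=0$ elsewhere. Since $|\varphi''|=|\varphi||\varphi'|$, both claims follow.

**Step 2: a recursion.** A path within $E\cup E'$ lies within $E$, lies within $E'$, or crosses from $E$ to $E'$ exactly once. Apply Lemma A.1 to the inner product at the crossing. This gives
$$
F_{E\cup E'}^{a,a'}=F_E^{a,a'}+F_{E'}^{a,a'}+K\,\mathbb E\bigl[F_E^{a,\epsilon}*F_{E'}^{\epsilon',a'}\bigr].
$$
By (C.1),
$$
\Phi(E\cup E')\le\sqrt{\Phi(E)^2+\Phi(E')^2}+\Phi(E)\Phi(E'). \tag{C.2}
$$
In particular,
$$
1+\Phi(E\cup E')\le\bigl(1+\Phi(E)\bigr)\bigl(1+\Phi(E')\bigr). \tag{C.3}
$$

Put $u(E)=K\bigl(\sum_{\ell\in E}\eta_\ell^2\bigr)^{1/2}$. Clearly $\Phi(\emptyset)=0$. On a single layer, $F_{\{\ell\}}^{a,a'}$ is $\eta_\ell$ times a dictionary element with $s_i=a_ia'_i$. Hence $\Phi(\{\ell\})\le u(\{\ell\})\le1.8$. Together with (C.3), this proves $1+\Phi([L])\le2.8^L$.

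**Step 3: sets of small mass.** We show by induction on $|E|$ that
$$
u(E)\le\tfrac17\quad\Longrightarrow\quad\Phi(E)\le u(E)\,e^{7u(E)}. \tag{C.4}
$$
The empty set is immediate. Otherwise write $u=u(E)$ and choose a weighted median $\ell\in E$, so that the sets $E_-$ and $E_+$ of earlier and later layers in $E$ satisfy $u(E_\pm)\le u/\sqrt2$. Put
$$
\Phi_\pm=\Phi(E_\pm),\qquad \Phi_0=\Phi(\{\ell\}),\qquad \rho=(\Phi_-^2+\Phi_0^2+\Phi_+^2)^{1/2}.
$$
The induction hypothesis and the single-layer bound give
$$
\rho\le u\,e^{7u/\sqrt2}\le e^{1/\sqrt2}\,u\le2.03\,u .
$$
Apply (C.2) twice and use the triangle inequality in $\mathbb R^2$:
$$
\Phi(E)\le\rho+\Phi_-\Phi_0+\Phi_-\Phi_++\Phi_0\Phi_++\Phi_-\Phi_0\Phi_+
\le\rho+\rho^2+\tfrac12\rho^3\le\rho e^\rho .
$$
Therefore $\Phi(E)\le u\exp\bigl((7/\sqrt2+2.03)u\bigr)\le ue^{7u}$, proving (C.4). In particular, $\Phi(E)\le e\,u(E)$ whenever $u(E)\le1/7$.

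**Step 4: all layers.** Scan the layers in order, and close the current group as soon as its value of $u$ exceeds $1/7$. Each closed group has the form $\widehat E=E\cup\{\ell\}$, where $\ell$ is its last layer and $u(E)\le1/7<u(\widehat E)$. By (C.3), Step 3 and Cauchy–Schwarz,
$$
1+\Phi(\widehat E)\le\exp\bigl(e\,u(E)+u(\{\ell\})\bigr)\le\exp\bigl(3u(\widehat E)\bigr)\le\exp\bigl(21\,u(\widehat E)^2\bigr).
$$
By (5.2), $u([L])\le3.6\sqrt{\mathcal H}$. The possibly empty set $E_*$ of layers left after the last closed group thus satisfies
$$
1+\Phi(E_*)\le1+e\min\{1/7,\,3.6\sqrt{\mathcal H}\}\le\min\{\sqrt2,\,1+10\sqrt{\mathcal H}\}.
$$
Multiply these estimates using (C.3). Since $u(\cdot)^2$ is additive over disjoint sets and $21\cdot3.6^2<280$, the proposition follows. ∎
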